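# INVERSE SPANNING TREE PROBLEMS: SPARSIFICATION AND FASTER ALGORITHMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Given a graph with $n$ nodes and $m$ arcs, real arc costs, and a spanning tree $T^*$, the inverse spanning tree problem asks for the change of costs with least $L_1$ norm that makes $T^*$ a minimum spanning tree. We show that in $O(m+n\log^2 n)$ deterministic time one can discard all but $2(n-1)$ nontree arcs without altering the optimal solutions. Combined with known maximum flow algorithms, this solves the problem in $O(m+n^{1+o(1)})$ deterministic time and, using a recent preprint of Wice, in $O(m+n\log^{O(1)}n)$ expected time. Both algorithms run on a random access machine and only compare costs. The first takes linear time, which is optimal, whenever $m\ge n^{1+\varepsilon}$ for a fixed $\varepsilon>0$. We also show that, up to polylogarithmic factors, the term depending on $n$ is exactly the complexity of the minimum node cover problem in sparse bipartite graphs. Finally, we consider weighted deviations with positive integer weights bounded by a polynomial in $n$. We obtain the same two bounds with $n+k$ in place of $n$, where $k$ is the number of nontree arcs that are binding in an optimal solution.

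## 1. INTRODUCTION

In an inverse optimization problem, a feasible solution is prescribed, and one looks for the smallest correction of the costs under which that solution is optimal. Burton and Toint [1992] studied this question for shortest paths. We study it for minimum spanning trees, measuring the correction in the $L_1$ norm.

Sokkalingam, Ahuja and Orlin [1996] showed that the inverse spanning tree problem is dual to an unbalanced assignment problem on the *path graph*, which joins each nontree arc to the tree arcs on its fundamental cycle. They solved it in $O(n^3)$ time. They solved the weighted version in $O(n^2m\log(nC))$ time, where $C$ bounds the integer costs. Ahuja and Orlin [2000] improved the first bound to $O(n^2\log n)$. Hochbaum [2003] used minimum cuts to obtain $O(nm\log^2 n)$ for convex deviations. She also gave an algorithm for the unweighted problem, based on matchings in path graphs, with a stated bound of $O(n^{1.5}\log n\log C)$; reading the input takes $\Omega(m)$ time in any case. Dell'Amico, Maffioli and Malucelli [2003] studied the problem for general matroids.

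Recent maximum flow algorithms, beginning with that of Chen et al. [2022], give a stronger benchmark. We use two of them. Both find a maximum flow and a minimum cut in a network with at most $p$ nodes and arcs and with integer capacities polynomially bounded in $p$.

- **(F1)** The algorithm of van den Brand et al. [2023] is deterministic and takes $p^{1+o(1)}$ time.
- **(F2)** The algorithm in the preprint of Wice [2026] always returns a correct answer and takes $p\log^{O(1)}p$ expected time.

Applied to a compact representation of the path graph, they solve the inverse spanning tree problem in $m^{1+o(1)}$ deterministic time and $m\log^{O(1)}n$ expected time. We regard these two bounds as known, since they combine existing techniques.

In this paper, we remove every factor that multiplies $m$. We solve the problem in $O(m+n^{1+o(1)})$ deterministic time and in $O(m+n\log^{O(1)}n)$ expected time. The deterministic bound is $O(m)$ when $m\ge n^{1+\varepsilon}$. The expected bound is $O(m)$ as soon as $m/n$ exceeds a fixed power of $\log n$. Only the expected bounds depend on (F2).

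The assignment formulation already implies that at most $n-1$ nontree arcs need to change. The difficulty is to find a small set containing them while spending constant time on a typical arc. We do this without solving a flow problem and without sorting the arcs. We then prove that the remaining sparse problem is equivalent, up to polylogarithmic factors, to finding a minimum node cover in a bipartite graph, which is the dual of bipartite matching. For polynomially bounded integer weights, we give a different sparsification, whose size adapts to the optimal solution.

Several of our tools come from earlier work. The splitting of tree paths into two precomputed pieces goes back to Chazelle [1987] and Alon and Schieber [1987]. Our distance labels are those of the shortest augmenting path method (Ahuja and Orlin [1991]). That spare capacity keeps augmenting paths logarithmically short is known from online assignment (Gupta, Kumar and Stein [2014]; Bernstein, Holm and Rotenberg [2019]). Binary search over cost thresholds is used by Hochbaum [2003], Hochbaum and Queyranne [2003], and Stout [2013]. Complete bipartite subgraphs are used to compress matching problems by Feder and Motwani [1995] and by Cabello et al. [2023]. Our weighted algorithm generates constraints in the spirit of Clarkson [1995], although it does not sample, and its analysis uses an exchange argument of the kind found in Murota [2003].

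Section 2 reduces the problem to one with $O(n)$ arcs. Section 3 solves the reduced problem and proves the main theorem. Section 4 gives the converse reduction from the node cover problem, and Section 5 treats weighted deviations.

## 2. TRANSFORMATION TO A SPARSE PROBLEM

Let $G=(N,A)$ be a connected undirected graph without loops, with $n\ge2$ nodes and $m=O(n^2)$ arcs. We identify arcs with their indices. The *tree arcs*, those of $T^*$, form the set $N^1=\{1,\dots,n-1\}$, and the *nontree arcs* form the set $N^2=\{n,\dots,m\}$. For $j\in N^2$, let $P_j\subseteq N^1$ be the tree path between the ends of $j$. Arc $j$ has a real cost $c_j$ and a weight $w_j>0$. We write $w(S)$ for the total weight of a set $S$. We work on a random access machine with words of $O(\log n)$ bits, on which two costs can be compared in constant time. Logarithms have base 2.

The problem is to minimize $\sum_j w_j|c_j-d_j|$ subject to $d_i\le d_j$ for all $j\in N^2$ and $i\in P_j$. In the unweighted problem all weights equal 1.

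For a vector $x$ indexed by $N^1$, let $x[P]=\max\{x_i:i\in P\}$. If the tree arcs receive the costs $x$, the unique best cost for a nontree arc $j$ is $d_j=\max\{c_j,x[P_j]\}$. For $K\subseteq N^2$, define

$$F_K(x)=\sum_{i\in N^1}w_i|c_i-x_i|+\sum_{j\in K}w_j\max\{0,\;x[P_j]-c_j\}. \tag{1}$$

The inverse spanning tree problem is thus to minimize $F_{N^2}$. Deleting the nontree arcs outside $K$ gives the problem of minimizing $F_K$.

**Property 1.** *Let $K\subseteq K'$. If $x$ minimizes $F_K$ and $x[P_j]\le c_j$ for all $j\in K'\setminus K$, then $x$ minimizes $F_{K'}$.*

**Proof.** We have $F_{K'}\ge F_K$ everywhere, with equality at $x$. ♦

### Standard Paths

Choose a node $z$ of $T^*$ whose removal leaves components with at most half of the nodes each, and repeat in every component. Let $T_z$ be the subtree in which $z$ is chosen. This centroid decomposition takes $O(n\log n)$ time, and every node lies in $O(\log n)$ of the subtrees. For a node $u\ne z$ of $T_z$, we call the tree path $Q(u,z)$ from $u$ to $z$ a *standard path*. There are $O(n\log n)$ standard paths.

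**Property 2.** *Each path $P_j$ is the union of at most two standard paths. After $O(n\log n)$ preprocessing, they can be identified in constant time.*

**Proof.** Let $u$ and $v$ be the ends of $j$, and let $z(j)$ be their nearest common ancestor in the recursion tree of the decomposition. The tree path from $u$ to $v$ lies in $T_{z(j)}$ and passes through $z(j)$. Hence $P_j=Q(u,z(j))\cup Q(v,z(j))$, where an empty path is omitted. Nearest common ancestors can be found in constant time after linear preprocessing (Harel and Tarjan [1984]). We index $Q(u,z)$ by $u$ and the recursion depth of $z$. ♦

We call these standard paths the *pieces* of $P_j$.

### The Labeling Procedure

For the rest of this section all weights equal 1. We build a set $K$ of *kept* arcs, which starts empty and only grows. Each $j\in K$ is *held* by one tree arc of $P_j$, and no tree arc holds more than two arcs. Let $L=\lceil\log n\rceil$. Each tree arc $i$ has a label $\ell(i)\in\{0,\dots,L\}$, initially 0.

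The procedure *offer*$(j)$ tries to add $j$ to $K$. It calls *free*$(i)$, which either makes room at $i$ or raises the label of $i$.

```
procedure offer(j)
    while some arc of P_j has label less than L do
        let i be an arc of P_j with the smallest label;
        if free(i) succeeds then let i hold j, add j to K, and return;
    reject j.

procedure free(i)
    if i holds fewer than two arcs then succeed;
    while i holds an arc j for which some i' in P_j has l(i') = l(i) - 1 do
        if free(i') succeeds then move j from i to i' and succeed;
    increase l(i) by 1 and fail.
```

**Lemma 1.** *The following conditions hold between offers.*

*(a) Every tree arc with a positive label holds exactly two arcs.*

*(b) If $i$ holds $j$, then every arc of $P_j$ has label at least $\ell(i)-1$.*

*Moreover, $|K|\le2(n-1)$, and any $O(n)$ offers take $O(n\log^2n)$ time in total.*

**Proof.** Labels never decrease. The calls nested within *free*$(i)$ are made at arcs with smaller labels, so they change neither $\ell(i)$ nor the arcs held by $i$. It also follows that *free* is called only at labels less than $L$, so no label exceeds $L$.

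A label is raised only at an arc that holds two arcs. An arc that gives up a held arc immediately receives another from its caller, and no new call is made in between. This proves (a).

Condition (b) holds at all times. When $i$ receives an arc $j$, it has the smallest label on $P_j$. This follows from the choice of $i$ in *offer*, and from (b) in the case of a move. Just before $\ell(i)$ is raised, no path of an arc held by $i$ contains the label $\ell(i)-1$. By (b), all labels on these paths are then at least $\ell(i)$, so raising $\ell(i)$ preserves (b).

The bound on $|K|$ holds because each tree arc holds at most two arcs. Each failed call raises a label, so there are at most $(n-1)L$ failed calls. The successful calls form one chain of length at most $L$ for each kept arc, so there are at most $2(n-1)L$ of them. By (b), each test of a while loop needs at most two queries for the smallest label on a tree path. Such a query, or a change of a label, takes $O(\log n)$ time with dynamic trees (Sleator and Tarjan [1983]). There are $O(n\log n)$ such operations in all. ♦

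The next lemma explains the purpose of the labels. A label equal to $L$ certifies an upper bound on the new cost of a tree arc.

**Lemma 2.** *Suppose that at some moment between offers, every arc of a path $Q\subseteq N^1$ has label $L$, and every arc kept so far has cost at most $\gamma$. Let $K$ be the final set of kept arcs. Then $x[Q]\le\gamma$ for every minimizer $x$ of $F_K$.*

**Proof.** We use the labels and the held arcs of that moment. For $0\le l\le L$, let

$$Y_l=\{i\in N^1: x_i>\gamma \text{ and } \ell(i)\ge l\}.$$

We may assume that $Y_0$ is nonempty. Let $\varepsilon=\min\{x_i-\gamma:i\in Y_0\}$. Fix $l<L$, and decrease $x$ by $\varepsilon$ on $Y_l$. The first sum in (1) rises by at most $\varepsilon|Y_l|$, and no term of the second sum rises.

Consider an arc $j$ held by some $i\in Y_{l+1}$. We have $c_j\le\gamma<x_i\le x[P_j]$. By Lemma 1(b), all labels on $P_j$ are at least $l$. Hence every arc of $P_j$ at which $x$ exceeds $\gamma$ belongs to $Y_l$, and the term of $j$ falls by $\varepsilon$. By Lemma 1(a), there are $2|Y_{l+1}|$ such arcs $j$.

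Since $x$ is a minimizer, $2|Y_{l+1}|\le|Y_l|$. Therefore $|Y_L|\le(n-1)/2^L<1$. Thus $Y_L$ is empty, which gives $x[Q]\le\gamma$. ♦

### Selecting the Arcs

Lemma 2 suggests offering the arcs in order of cost. We cannot afford to sort them, or even to offer them all. Instead, we create a *bucket* for each standard path and place each nontree arc $j$ in the buckets of the pieces of $P_j$. Each bucket is a binary heap ordered by cost. The nonempty buckets are stored in a priority queue, the key of a bucket being its smallest cost. Heaps can be built in linear time, so by Property 2 this takes $O(m+n\log n)$ time.

We repeat the following step until the queue is empty.

**Selection step.** *Take a bucket with the smallest key. Let $Q$ be its standard path and $j$ its cheapest arc. If all labels on $Q$ equal $L$, discard the whole bucket. Otherwise, delete $j$ from this bucket and offer $j$, unless it has been offered before.*

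**Lemma 3.** *The selection takes $O(m+n\log^2n)$ time. When it ends, every minimizer $x$ of $F_K$ satisfies $x[P_j]\le c_j$ for all $j\in N^2\setminus K$.*

**Proof.** At most $O(n\log n)$ steps discard a bucket. Consider a step that deletes an arc $j$. Since $Q\subseteq P_j$ contains a label less than $L$, the arc $j$ has not been rejected earlier. Either $j$ belongs to $K$ after the step, or it is rejected in the step. The first case occurs at most twice for each kept arc. In the second case some label reaches $L$ during the step, which happens at most $n-1$ times. Thus there are $O(n)$ deletions and offers. Apart from the offers, each step takes $O(\log n)$ time. Lemma 1 now gives the time bound.

The selected keys are nondecreasing, so the arcs kept so far never cost more than the currently selected key. If $j$ is rejected, we apply Lemma 2 with $Q=P_j$ and $\gamma=c_j$. If $j$ is never offered, then each of its buckets is discarded while it still contains $j$, and so with a key of at most $c_j$. Lemma 2 then gives $x[Q]\le c_j$ for each piece $Q$ of $P_j$. ♦

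By Property 1 and Lemma 3, every minimizer of $F_K$ minimizes $F_{N^2}$, and the two minimum values agree. Since $F_K\le F_{N^2}$, every minimizer of $F_{N^2}$ also minimizes $F_K$. This proves the following result.

**Theorem 1.** *For the unweighted inverse spanning tree problem, a deterministic algorithm finds in $O(m+n\log^2n)$ time a set $K$ of at most $2(n-1)$ nontree arcs such that $F_K$ and $F_{N^2}$ have the same minimizers. No optimal solution changes the cost of a nontree arc outside $K$.*

## 3. SOLVING THE SPARSE PROBLEM

In this section we minimize $F_K$ for a given set $K$. We allow arbitrary $K$ and positive weights at first, because Section 5 needs this generality.

A *biclique* is a pair $(I,J)$, standing for all pairs $(i,j)$ with $i\in I$ and $j\in J$. Its *size* is $|I|+|J|$.

**Lemma 4.** *The set $\{(i,j):j\in K,\ i\in P_j\}$ is a union of bicliques of total size $\sigma=O(n\log^2n+|K|\log n)$. They can be constructed in time proportional to this bound.*

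**Proof.** Root each subtree $T_z$ at $z$ and number its nodes in preorder. For an arc $i$ of $T_z$, the nodes $u$ with $i\in Q(u,z)$ form an interval of numbers. Split this interval into $O(\log n)$ dyadic intervals.

For each $z$ and each dyadic interval $D$, form a biclique $(I,J)$ as follows. The set $I$ consists of the arcs of $T_z$ whose splitting uses $D$. The set $J$ consists of the arcs $j\in K$ that have $z(j)=z$ and an end numbered in $D$. By the proof of Property 2, these bicliques represent exactly the required pairs. A tree arc lies in $O(\log^2n)$ of them, and a nontree arc in $O(\log n)$. ♦

For a real number $\lambda$ and a set $U\subseteq N^1$, let $H_\lambda=\{i\in N^1:c_i>\lambda\}$ and

$$g_\lambda(U)=w(U\,\triangle\,H_\lambda)+w(\{j\in K:c_j\le\lambda,\ P_j\cap U\ne\emptyset\}). \tag{2}$$

Integrating term by term gives

$$F_K(x)=\int_{-\infty}^{\infty}g_\lambda(\{i:x_i>\lambda\})\,d\lambda. \tag{3}$$

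Each $g_\lambda$ is submodular. For $\lambda\le\lambda'$, the difference $g_{\lambda'}-g_\lambda$ is nondecreasing in $U$, as one sees by considering separately each arc with cost in $(\lambda,\lambda']$. We may therefore use the following standard fact (Topkis [1978]).

**Property 3.** *Let $f$ and $f'$ be functions on a lattice, with $f$ submodular and $f'-f$ nondecreasing. If $a$ minimizes $f$ and $b$ minimizes $f'$, then $a\wedge b$ minimizes $f'$ and $a\vee b$ minimizes $f$.*

**Proof.** We have

$$0\le f'(a\wedge b)-f'(b)\le f(a\wedge b)-f(b)\le f(a)-f(a\vee b)\le0,$$

so equality holds throughout. ♦

A *node cover* of a graph is a set of nodes that meets every arc.

**Lemma 5.** *A minimizer of $F_K$ can be found in $O(\sigma\log n)$ time plus the time for $O(\log n)$ minimum weight node cover problems. Each of these is posed on a bipartite graph with node weights $w$, given as a union of bicliques of total size at most $\sigma$.*

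**Proof.** List the costs of the arcs in $N^1\cup K$ as $\lambda_1\le\dots\le\lambda_r$, repeating the largest until $r$ is a power of 2. Let $\lambda_0<\lambda_1$. We construct sets

$$N^1=U_0\supseteq U_1\supseteq\dots\supseteq U_r=\emptyset$$

such that $U_t$ minimizes $g_{\lambda_t}$. The first and last sets qualify, since they have value 0. Given these sets, put $x_i=\lambda_t$ for $i\in U_{t-1}\setminus U_t$. Then $\{i:x_i>\lambda\}$ minimizes $g_\lambda$ for every $\lambda$, and $x$ minimizes $F_K$ by (3).

There is one stage for each $h=r,r/2,\dots,2$. At its start, $U_t$ is known for all multiples $t$ of $h$. These sets are stored through the *block numbers* $\beta(i)$, where $\beta(i)=b$ means that $i\in U_{(b-1)h}\setminus U_{bh}$. For $j\in K$, let $\beta(j)=\beta[P_j]$. Put $\mu_b=\lambda_{bh-h/2}$. The stage must find, for each $b$, a minimizer of $g_{\mu_b}$ lying between $U_{bh}$ and $U_{(b-1)h}$.

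Such a minimizer exists. Indeed, if $U$ is any minimizer of $g_{\mu_b}$, two applications of Property 3 show that $(U\cap U_{(b-1)h})\cup U_{bh}$ is another. We thus minimize $g_{\mu_b}(U_{bh}\cup Y_b)$ over sets $Y_b$ of tree arcs in block $b$. The term of a nontree arc $j$ can depend on $Y_b$ only if $\beta(j)=b$.

Call a tree arc $i$ *present* if $c_i>\mu_{\beta(i)}$, and call $j\in K$ *present* if $c_j\le\mu_{\beta(j)}$. The *conflict graph* has the present arcs as nodes, and joins $i$ to $j$ when $i\in P_j$ and $\beta(i)=\beta(j)$. Tree arcs that are not present may be omitted from $Y_b$. Up to a constant, $g_{\mu_b}(U_{bh}\cup Y_b)$ is then the weight of the present tree arcs of block $b$ outside $Y_b$, plus the weight of the neighbors of $Y_b$. Different blocks are not joined in the conflict graph. Hence one minimum weight node cover $S$ settles all blocks: we let $Y_b$ consist of the present tree arcs of block $b$ outside $S$.

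It remains to represent the conflict graph. For each biclique $(I,J)$ of Lemma 4 with $I$ nonempty, compute $\beta[I]$. Then $\beta(j)$ is the largest of these values over the bicliques containing $j$. In $(I,J)$, retain only the present members whose block number is $\beta[I]$. Every retained pair is an arc of the conflict graph. Conversely, if a pair $(i,j)$ of $(I,J)$ is such an arc, then $\beta(i)\le\beta[I]\le\beta(j)=\beta(i)$, so the pair is retained. This takes $O(\sigma)$ time per stage. ♦

Each cover problem in Lemma 5 is a minimum cut problem on a network with $O(\sigma)$ nodes and arcs. Join a source to each tree arc $i$ with capacity $w_i$, and join each nontree arc $j$ to a sink with capacity $w_j$. For each biclique $(I,J)$, add a node with arcs from $I$ and arcs to $J$, whose capacities exceed the total weight. This already suffices for our time bounds.

For unit weights we can go further and obtain an ordinary node cover problem. We use the Beneš network (Beneš [1965]; see also Leighton [1992]). For $s\ge2$ a power of 2, this is an acyclic directed graph with $s$ inputs and $s$ outputs, which has size $O(s\log s)$ and can be built in that time. Any $t$ of its inputs can be joined to any $t$ of its outputs by $t$ node-disjoint paths.

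**Lemma 6.** *For unit weights, each cover problem in Lemma 5 reduces in $O(\sigma\log n)$ time to a minimum node cover problem on an explicitly given bipartite graph with $O(\sigma\log n)$ nodes and arcs.*

**Proof.** Call the nodes of the conflict graph *terminals*. For each biclique $(I,J)$ with both sides nonempty, take a separate Beneš network, with $s$ the smallest power of 2 that is at least $|I|+|J|$. Add arcs from the members of $I$ to distinct inputs, and from distinct outputs to the members of $J$. Let $D$ be the resulting directed graph, and let $q$ be the number of its *inner* nodes, those that are not terminals. A *separator* is a set of nodes meeting every path of $D$ from a tree terminal to a nontree terminal.

Every cover of the conflict graph is a separator. Conversely, a separator $S$ contains at least $\min\{|I\setminus S|,|J\setminus S|\}$ nodes of the network for $(I,J)$, by the disjoint paths property. For every biclique, replace these nodes by the smaller of $I\setminus S$ and $J\setminus S$. The result is a cover of size at most $|S|$. It therefore suffices to find a minimum separator.

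Form a bipartite graph as follows. Split each inner node $v$ into two adjacent nodes $v'$ and $v''$. Write $i''=i$ for a tree terminal and $j'=j$ for a nontree terminal. For each arc $(u,v)$ of $D$, join $u''$ to $v'$.

Given a cover $C$ of this graph, let $S$ consist of the terminals in $C$ and the inner nodes with both copies in $C$. Then $|S|=|C|-q$. Along a path from a tree terminal that avoids $S$, each successive node $v$ must have $v'\in C$. Such a path cannot end at a nontree terminal, so $S$ is a separator.

Conversely, given a separator $S$, take all copies of its nodes. For each inner node $v\notin S$, take $v'$ if $v$ can be reached from a tree terminal by a path avoiding $S$, and take $v''$ otherwise. This is a cover of size $|S|+q$. Hence a minimum cover yields a minimum separator. ♦

We now apply Lemmas 5 and 6 to the set $K$ of Theorem 1, for which $\sigma=O(n\log^2n)$. From the resulting $x$ we obtain $d_j=\max\{c_j,x[P_j]\}$ for $j\in K$ by path queries, and we put $d_j=c_j$ for the other nontree arcs. A bipartite node cover problem is a minimum cut problem, so (F1) and (F2) apply. Costs are only compared and copied. We arrive at our main theorem.

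**Theorem 2.** *The unweighted inverse spanning tree problem with real costs reduces deterministically, in $O(m+n\log^4n)$ time, to $O(\log n)$ minimum node cover problems on bipartite graphs with $O(n\log^3n)$ nodes and arcs. Consequently, it can be solved in $O(m+n^{1+o(1)})$ deterministic time using (F1), and in $O(m+n\log^{O(1)}n)$ expected time using (F2).*

Even with the classical algorithm of Hopcroft and Karp [1973] for the cover problems, the running time is $O(m+n^{3/2}\log^{O(1)}n)$.

## 4. TRANSFORMATION FROM THE NODE COVER PROBLEM

We next show that the node cover computations in Theorem 2 cannot be avoided. Consider a simple bipartite graph with sides $V^1$ and $V^2$, with $p$ arcs and no isolated nodes. Let $\delta(u)$ be the degree of $u$, and let $\rho=\sum_{u\in V^1}(\delta(u)-1)$.

We build a tree $T^*$ from paths, called *legs*, that start at a common root and are otherwise disjoint.

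- The leg of $u\in V^1$ has $\delta(u)-1$ arcs of cost 1, followed by one arc of cost 0.
- The leg of $v\in V^2$ has one arc $e_v$ of cost 1, followed by one arc of cost 0.

For each arc $uv$ of the bipartite graph, we add a nontree arc of cost 0 between the far ends of the legs of $u$ and $v$. This gives a simple graph with $n\le3p+1$ and $m\le4p$. All weights are 1, and we take $K=N^2$ in (2).

**Lemma 7.** *Let $x$ minimize $F_{N^2}$ for this instance, and let $U=\{i:x_i>0\}$. Then*

$$S=\{v\in V^2:e_v\notin U\}\cup\{u\in V^1:e_v\in U\text{ for some neighbor }v\text{ of }u\}$$

*is a minimum node cover of the bipartite graph.*

**Proof.** The set $S$ is a cover by its definition. We have $g_\lambda=g_0$ for $0\le\lambda<1$. By (3), the minimum of $F_{N^2}$ is $\min g_0$, attained by the indicator vector of any minimizer of $g_0$. Hence $\{i:x_i>\lambda\}$ minimizes $g_0$ for almost every $\lambda\in[0,1)$. For small positive $\lambda$ this set is $U$. Thus $U$ minimizes $g_0$, and in particular it contains only arcs of cost 1.

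The value $g_0(U)$ counts the tree arcs of cost 1 outside $U$ and the nontree arcs whose paths meet $U$. Charge each counted tree arc to the node owning its leg, and each counted nontree arc $uv$ to its end $u\in V^1$.

A node $v\in V^2$ is charged 1 exactly when $v\in S$. If the leg of $u\in V^1$ meets $U$, then $u$ is charged at least $\delta(u)$. Otherwise $u$ is charged $\delta(u)-1$ for its leg, and at least 1 more if $u\in S$. Therefore $g_0(U)\ge\rho+|S|$.

Now let $S^*$ be a minimum cover. Let $U^*$ consist of the arcs of cost 1 on the legs of the nodes in $(V^1\cap S^*)\cup(V^2\setminus S^*)$, and use the same charging. A node $v\in V^2$ is charged 1 exactly when $v\in S^*$. A node of $V^1\cap S^*$ is charged at most its degree. A node $u\in V^1\setminus S^*$ has all its neighbors in $S^*$, so it is charged exactly $\delta(u)-1$. Thus $g_0(U^*)\le\rho+|S^*|$. Since $g_0(U)\le g_0(U^*)$, we get $|S|\le|S^*|$. ♦

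The construction and the recovery of $S$ take $O(p)$ time. Together with Theorem 2, this gives the following equivalence.

**Theorem 3.** *Fix $a\ge1$. The unweighted inverse spanning tree problem can be solved in $O(m+n^a\log^{O(1)}n)$ time if and only if a minimum node cover of a bipartite graph with $p$ arcs can be found in $O(p^a\log^{O(1)}p)$ time. This holds for deterministic algorithms, and also for the expected time of algorithms that never err.*

In particular, a deterministic algorithm matching the expected bound of Theorem 2 would, by König's theorem, compute the size of a maximum bipartite matching in deterministic near-linear time.

## 5. WEIGHTED INVERSE SPANNING TREE PROBLEM

We now let the weights be positive integers bounded by a fixed polynomial in $n$. Theorem 1 does not extend to this case, because a heavy tree arc may force all nontree arcs to change. We show that the work beyond $O(m)$ nevertheless depends only on $n$ and on the number of arcs that matter in an optimal solution.

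Fix any minimizer $y$ of $F_{N^2}$. Call $j\in N^2$ *binding* if $c_j\le y[P_j]$, that is, if its new cost equals the largest new cost on $P_j$. Let $B$ be the set of binding arcs, and let $k=|B|$. If the nontree costs are distinct, then $k$ exceeds the number of changed nontree arcs by at most $n-1$. Put

$$\kappa=\min\{k,\;w(N^1)\}.$$

The algorithm does not need to know $k$. Its analysis rests on a comparison between the solution of a subproblem and $y$.

**Lemma 8.** *Let $x$ minimize $F_K$, and let $C=\{j\in K:c_j<x[P_j]\}$. Then $w(C)\le w(N^1)$ and $w(C\setminus B)\le w(B\setminus K)$.*

**Proof.** Decreasing every coordinate of $x$ by a small $\varepsilon>0$ changes $F_K$ by at most $\varepsilon(w(N^1)-w(C))$. This proves the first inequality.

For the second, let

$$Y=\{i:x_i>y_i\},\qquad R=\{j\in N^2:x[P_j]>\max\{c_j,y[P_j]\}\}.$$

Decrease $x$ by a small $\varepsilon$ on $Y$, and increase $y$ by $\varepsilon$ on $Y$. The sum $F_K(x)+F_{N^2}(y)$ cannot fall. By convexity, the terms of the tree arcs do not rise in total.

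No nontree term of $F_K(x)$ rises. If $j\in R\cap K$, then every arc attaining $x[P_j]$ lies in $Y$, so the term of $j$ falls by $\varepsilon w_j$.

A nontree term of $F_{N^2}(y)$ rises by at most $\varepsilon w_j$. It rises only if $c_j\le y[P_j]$ and some $i\in Y$ attains $y[P_j]$. In that case $x[P_j]\ge x_i>y[P_j]\ge c_j$, so $j\in R\cap B$.

It follows that $w(R\cap K)\le w(R\cap B)$. Cancelling $R\cap K\cap B$ gives $w((R\cap K)\setminus B)\le w(B\setminus K)$. Finally, each $j\in C\setminus B$ satisfies $y[P_j]<c_j<x[P_j]$, so $C\setminus B\subseteq(R\cap K)\setminus B$. ♦

Let *class $s$* consist of the nontree arcs with $2^s\le w_j<2^{s+1}$. There are $O(\log n)$ classes, and the class of an arc can be found in constant time with a table of size $O(n)$. We form the buckets of Section 2 separately for each class, in $O(m+n\log^2n)$ time.

The algorithm maintains a set $K$ and a minimizer $x$ of $F_K$. Initially $K=\emptyset$ and $x_i=c_i$. A bucket with standard path $Q$ is *active* if it contains an arc $j\notin K$ with $c_j<x[Q]$. There is one phase for each class, in decreasing order of $s$. Phase $s$ performs rounds $t=0,1,2,\dots$ as long as class $s$ has an active bucket.

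**Round $t$.** *Each bucket of class $s$ that is active at the start of the round, in turn, adds to $K$ its $2^t$ cheapest arcs not yet in $K$, or all of them if there are fewer. Then compute a minimizer $x'$ of the new $F_K$ by Lemma 5, and replace $x$ by the coordinatewise minimum $x\wedge x'$.*

The function $F_K$ is submodular in $x$. Indeed, its tree terms are separable. Each nontree term $f$ satisfies $f(x\vee x')=\max\{f(x),f(x')\}$ and $f(x\wedge x')\le\min\{f(x),f(x')\}$. Enlarging $K$ adds a nondecreasing function to $F_K$. By Property 3, the new $x$ therefore minimizes the new $F_K$.

Since $x$ only decreases and $K$ only grows, an inactive bucket remains inactive. After phase $s$, every arc $j\notin K$ of class $s$ thus satisfies $x[P_j]\le c_j$ for the rest of the algorithm. By Property 1, the final $x$ minimizes $F_{N^2}$.

**Lemma 9.** *Each phase has $O(\log n)$ rounds and adds $O((n+\kappa)\log n)$ arcs to $K$.*

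**Proof.** Consider the end of round $t$ in phase $s$. Let $K^+$ be the union of $K$ and all classes above $s$. By Property 1, $x$ minimizes $F_{K^+}$. Let $C=\{j\in K^+:c_j<x[P_j]\}$.

The arcs of $K^+$ have weight at least $2^s$, and the other nontree arcs have weight less than $2^{s+1}$. Lemma 8, applied to $K^+$, gives $|C\setminus B|\le2|B\setminus K^+|$. Hence

$$|C|\le|B\cap K^+|+2|B\setminus K^+|\le2k.$$

Lemma 8 also gives $|C|\le w(N^1)$, so $|C|\le2\kappa$.

Suppose that a bucket of class $s$, with standard path $Q$, is still active. It was then active in round $t$ and added exactly $2^t$ arcs. None of them costs more than an arc of the bucket that remains outside $K$. Each added arc $j$ thus has $c_j<x[Q]\le x[P_j]$ and belongs to $C$. Different buckets add different arcs, so at most $2\kappa/2^t$ buckets of class $s$ are still active.

Consequently, round $t+1$ adds at most $4\kappa$ arcs, and the phase ends once $2^t>2\kappa$. As $\kappa\le m$, there are $O(\log n)$ rounds. Round 0 adds at most one arc for each of the $O(n\log n)$ standard paths. ♦

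By Lemma 9, there are $O(\log^2n)$ rounds in all, and $|K|=O((n+\kappa)\log^2n)$ throughout. In each round, one traversal of every subtree $T_z$ computes all the values $x[Q]$ in $O(n\log n)$ time. An arc of $K$ is deleted from a heap when it reaches the top, so heap deletions take $O(|K|\log n)$ time in total. Each use of Lemma 5 has $\sigma=O((n+\kappa)\log^3n)$, and we solve its cover problems as minimum cut problems. At the end, $d_j=c_j$ for the nontree arcs outside $K$, and the other $d_j$ are obtained from the values $x[Q]$. Adding up these costs gives our last result.

**Theorem 4.** *Suppose that the costs are real and the weights are positive integers bounded by a fixed polynomial in $n$. Let $k$ be the number of binding arcs in any one optimal solution, and let $\kappa=\min\{k,w(N^1)\}$. The weighted inverse spanning tree problem reduces deterministically, in $O(m+(n+\kappa)\log^6n)$ time, to $O(\log^3n)$ minimum cut problems on networks with $O((n+\kappa)\log^3n)$ nodes and arcs. Consequently, it can be solved in $O(m+(n+\kappa)^{1+o(1)})$ deterministic time using (F1), and in $O(m+(n+\kappa)\log^{O(1)}n)$ expected time using (F2).*

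In particular, the two running times of Theorem 2 remain valid whenever the tree arcs have total weight $O(n)$. When $\kappa$ is of order $m$, Theorem 4 gives no improvement over applying the flow algorithms directly.

## REFERENCES

Ahuja, R. K., and J. B. Orlin. 1991. Distance-directed augmenting path algorithms for maximum flow and parametric maximum flow problems. *Naval Research Logistics* **38**, 413-430.

Ahuja, R. K., and J. B. Orlin. 2000. A faster algorithm for the inverse spanning tree problem. *Journal of Algorithms* **34**, 177-193.

Alon, N., and B. Schieber. 1987. Optimal preprocessing for answering on-line product queries. Technical Report 71/87, Tel Aviv University.

Beneš, V. E. 1965. *Mathematical Theory of Connecting Networks and Telephone Traffic.* Academic Press, New York.

Bernstein, A., J. Holm, and E. Rotenberg. 2019. Online bipartite matching with amortized $O(\log^2 n)$ replacements. *Journal of the ACM* **66**. arXiv:1707.06063.

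Burton, D., and Ph. L. Toint. 1992. On an instance of the inverse shortest paths problem. *Mathematical Programming* **53**, 45-61.

Cabello, S., S.-W. Cheng, O. Cheong, and C. Knauer. 2023. Geometric matching and bottleneck problems. arXiv:2310.02637.

Chazelle, B. 1987. Computing on a free tree via complexity-preserving mappings. *Algorithmica* **2**, 337-361.

Chen, L., R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, and S. Sachdeva. 2022. Maximum flow and minimum-cost flow in almost-linear time. *Proceedings of the 63rd IEEE Symposium on Foundations of Computer Science.* arXiv:2203.00671.

Clarkson, K. L. 1995. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM* **42**, 488-499.

Dell'Amico, M., F. Maffioli, and F. Malucelli. 2003. The base-matroid and inverse combinatorial optimization problems. *Discrete Applied Mathematics* **128**, 337-353.

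Feder, T., and R. Motwani. 1995. Clique partitions, graph compression and speeding-up algorithms. *Journal of Computer and System Sciences* **51**, 261-272.

Gupta, A., A. Kumar, and C. Stein. 2014. Maintaining assignments online: matching, scheduling, and flows. *Proceedings of the 25th ACM-SIAM Symposium on Discrete Algorithms*, pp. 468-479.

Harel, D., and R. E. Tarjan. 1984. Fast algorithms for finding nearest common ancestors. *SIAM Journal on Computing* **13**, 338-355.

Hochbaum, D. S. 2003. Efficient algorithms for the inverse spanning-tree problem. *Operations Research* **51**, 785-797.

Hochbaum, D. S., and M. Queyranne. 2003. Minimizing a convex cost closure set. *SIAM Journal on Discrete Mathematics* **16**, 192-207.

Hopcroft, J. E., and R. M. Karp. 1973. An $n^{5/2}$ algorithm for maximum matchings in bipartite graphs. *SIAM Journal on Computing* **2**, 225-231.

Leighton, F. T. 1992. *Introduction to Parallel Algorithms and Architectures: Arrays, Trees, Hypercubes.* Morgan Kaufmann, San Mateo, CA.

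Murota, K. 2003. *Discrete Convex Analysis.* SIAM, Philadelphia.

Sleator, D. D., and R. E. Tarjan. 1983. A data structure for dynamic trees. *Journal of Computer and System Sciences* **26**, 362-391.

Sokkalingam, P. T., R. K. Ahuja, and J. B. Orlin. 1996. Inverse spanning tree problems: formulations and algorithms. Working Paper 3890-96, Sloan School of Management, MIT. Journal version in *Operations Research* **47** (1999), 291-298.

Stout, Q. F. 2013. Isotonic regression via partitioning. *Algorithmica* **66**, 93-112.

Topkis, D. M. 1978. Minimizing a submodular function on a lattice. *Operations Research* **26**, 305-321.

van den Brand, J., L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva, and A. Sidford. 2023. A deterministic almost-linear time algorithm for minimum-cost flow. *Proceedings of the 64th IEEE Symposium on Foundations of Computer Science.* arXiv:2309.16629.

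Wice, A. 2026. Maximum flow and minimum-cost flow in near-linear time. Preprint, arXiv:2612.21496.
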